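\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S.\arabic{lemma}}
\def\P{\mathbb P}
\def\E{\mathbb E}
\def\ii{\mathrm i}
\def\Im{\operatorname{Im}}
\def\Re{\operatorname{Re}}
\def\X{\bm X}
\def\bb{\bm\beta}
\def\bw{\bm\omega}
\def\bL{\bm\Lambda}
\def\bS{\mathbf\Sigma}
\def\bO{\mathbf\Omega}
\def\G{\mathcal G}
\def\T{\mathcal T}

\title{\bf Simultaneous inference for high-dimensional convoluted rank regression at every sparsity level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Debiased convoluted rank regression yields simultaneous confidence intervals without moment conditions on the errors. Its theory, however, requires the number $s$ of nonzero coefficients to be $o(n^{1/4})$. We remove this restriction under the same assumptions on the predictors. The debiasing step is an average, over frequencies, of ratios of empirical characteristic functions, and we replace this average by an extrapolation to frequency zero. For the resulting estimator we prove a Bahadur representation, a high-dimensional Gaussian approximation and the validity of a multiplier bootstrap. These results hold when $s\log(np)$ is at most a small multiple of $n$, and also for completely dense coefficients of bounded Euclidean norm. For errors with tail index $\nu\in[0,2)$ and a set $\G$ of coefficients, the intervals have length of order
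\[
\sqrt{\frac{\log(e|\G|)}{n}}\left\{\frac{\log n}{\log(n/s+\log n)}\right\}^{1-\nu/2}
\]
when $\log p$ is bounded by a power of $\log n$. A matching lower bound for $p\ge n^2$ shows that this is the minimax length for every $1\le s\le p$.
\end{abstract}

\noindent{\it Keywords:} Characteristic function, convoluted rank regression, extrapolation, heavy tails, minimax length, simultaneous inference.

\section{Introduction}

Regression data with many predictors often have heavy-tailed responses, for which least squares intervals are very wide. Rank methods are a natural remedy because they need no moments of the errors. Wang et al.\ (2020) developed penalized rank regression in high dimensions, and Zhou et al.\ (2024) smoothed its loss by convolution to ease the computation.

Cai, Guo, Lian and Zhu (2024), hereafter CGLZ, debiased the convoluted rank estimator. Their main result (Theorem 3.1) is a Gaussian approximation for its maximum deviation, from which they obtain bootstrap simultaneous confidence intervals. They assume sub-Gaussian predictors whose precision matrix has rows bounded in $\ell_q$ for some $q<1$. They also require
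\begin{equation}\label{old}
s^2\log^3p=o(\sqrt n),\qquad s\log^{(3-2q)/(1-q)}p=o(\sqrt n),
\end{equation}
so that $s=o(n^{1/4})$. This paper determines how much sparsity such intervals need.

Other robust debiasing methods for general designs require at least $s=o(\sqrt n)$; see Zhao et al.\ (2014), Belloni et al.\ (2015), Loh (2021) and Yan et al.\ (2023). Among later rank methods, Zhang et al.\ (2024) test coefficients under a condition of the form $s\log^{3/2}(n\vee p)=o(\sqrt n)$, and Tu et al.\ (2026) give Bahadur representations for general rank scores when $p^3$ is small relative to $n$. Results beyond $\sqrt n$ use further structure. Javanmard and Montanari (2018) reach $s=o(n/\log^2p)$ for Gaussian predictors and errors. Zhu and Bradic (2018) and Bradic et al.\ (2022) allow dense coefficients, but their methods are of least squares type and need moments of the errors. Bellec et al.\ (2022) treat robust losses with $p\asymp n$ for Gaussian predictors with known covariance.

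Dense coefficients are hard to combine with heavy tails and a non-Gaussian design. A score that is linear in the residual has infinite variance. A nonlinear score has a bias that involves higher moments of the predictors, in the unknown direction of the initial estimation error. Orthogonality of a fixed higher order (Mackey et al., 2018; Bonhomme et al., 2024) removes finitely many such terms, and so still needs an initial estimator with a polynomial rate. Our setting differs in two respects. First, the initial estimator need not be consistent, so the order must grow with $n$. Second, the error distribution is unknown and cannot then be recovered from the residuals.

Our contributions are as follows.
\begin{itemize}
\item We modify the debiasing step of CGLZ and prove a Bahadur representation that needs only a bounded initial error in Euclidean norm.
\item We prove Gaussian and bootstrap approximations without (\ref{old}). The intervals keep their root-$n$ length whenever $s\log(np)\le n^{1-\eta}$ for some $\eta>0$. They remain valid for $s\log(np)\le cn$, and for dense coefficients of bounded norm.
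\item We find the minimax length, up to constants, jointly in the sparsity, the tail index and the number of coefficients covered. With neither sparsity nor a tail condition, the root-$n$ length is inflated by exactly the order $\log n/\log\log n$.
\end{itemize}

Several ingredients have earlier origins. At a single frequency, our score is that of the functional least squares method of Chambers and Heathcote (1981). Cancelling an independent error in a ratio of Fourier transforms is the device behind Kotlarski's identity; see Li and Vuong (1998). Chebyshev nodes are a known way to stabilize Richardson extrapolation; see, for example, Low et al.\ (2019). Our thresholding step is related to the screening step of Bradic et al.\ (2022). The lower bound uses a sparse mixture as in Cai and Guo (2017) and a hidden non-Gaussian direction as in Diakonikolas et al.\ (2017).

Section 2 constructs the estimator and gives its Bahadur representation. Section 3 treats simultaneous inference and its optimality. Section 4 concludes. The proofs are in the Supplementary Material that follows the references.

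\medskip\noindent\textbf{Notations:} We write $\ii$ for the imaginary unit, $\ell_n=\log(np)$, and $\|\bm a\|_\G=\max_{k\in\G}|a_k|$. The largest absolute entry of a matrix is $\|\cdot\|_{\max}$, and $\|V\|_{\psi_2}=\inf\{t>0:\E e^{V^2/t^2}\le2\}$. Soft thresholding $\operatorname{soft}(\bm a,t)$ has entries $\operatorname{sign}(a_k)(|a_k|-t)_+$. Positive constants $c,C$ may change between lines and depend only on the constants in the assumptions. The data distribution may depend on $n$, so the results are uniform over classes on which these constants are fixed.

\section{Debiased convoluted rank regression estimator with extrapolation}

We observe independent copies $(\X_i,Y_i)$, $i=1,\dots,n$, from the model
\[
Y=\X^\top\bb^*+\epsilon .
\]
The vector $\X\in\mathbb R^p$ has mean zero, covariance $\bS$ and precision matrix $\bO=\bS^{-1}=(\bw_1,\dots,\bw_p)^\top$. The error $\epsilon$ is independent of $\X$ and has characteristic function $\varphi_\epsilon$. The convoluted rank loss is $L_h=|\cdot|*K_h$, where $K$ is a symmetric kernel and $K_h=h^{-1}K(\cdot/h)$.

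We start by rewriting the correction of CGLZ. For a vector $\bm b$ and a block of observations, put $e_i=Y_i-\X_i^\top\bm b$. Let $\widehat\varphi$ be the empirical characteristic function of these residuals, and let
\[
\widehat\bL(\xi)=\frac{\sum_i\X_ie^{\ii\xi e_i}}{\sum_ie^{\ii\xi e_i}},
\qquad\text{so that}\qquad
\Im\widehat\bL(\xi)=\frac{\sum_{i,j}(\X_i-\X_j)\sin\{\xi(e_i-e_j)\}}{2\sum_{i,j}\cos\{\xi(e_i-e_j)\}} .
\]
If $K$ has an integrable Fourier transform $\mathcal FK$, then Fourier inversion gives
\begin{equation}\label{crr}
\frac{\sum_{i,j}L_h'(e_i-e_j)(\X_i-\X_j)}{2\sum_{i,j}L_h''(e_i-e_j)}
=\int_0^\infty\frac{\Im\widehat\bL(\xi)}{\xi}\,\mu(d\xi),
\end{equation}
where $\mu(d\xi)\propto\mathcal FK(h\xi)|\widehat\varphi(\xi)|^2d\xi$ has total mass one. Apart from the way the Hessian is estimated, the correction of CGLZ is $\bO$ times (\ref{crr}).

Write $\bm\delta=\bb^*-\bm b$ and $T=\X^\top\bm\delta$. The residuals have characteristic function $\varphi=\varphi_\epsilon\varphi_T$, where $\varphi_T(\xi)=\E e^{\ii\xi T}$. The population version of $\widehat\bL$ is therefore
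\[
\bL(\xi)=\frac{\E\{\X e^{\ii\xi(\epsilon+T)}\}}{\varphi(\xi)}=\frac{\E(\X e^{\ii\xi T})}{\varphi_T(\xi)} .
\]
The error distribution has cancelled. Hence $\bL$ is analytic near zero however heavy the tails are, and $\Im\bL(\xi)/\xi\to\bS\bm\delta$ as $\xi\to0$. This limit is what debiasing requires, which suggests replacing the average in (\ref{crr}) by an extrapolation to zero.

Fix a largest frequency $\kappa>0$. For $x\in(0,1]$ and $\xi=\kappa\sqrt x$, set $\widehat{\bm H}(x)=\Im\widehat\bL(\xi)/\xi$ and $\bm H(x)=\Im\bL(\xi)/\xi$. For an order $m\ge2$, define nodes and weights by
\begin{equation}\label{nodes}
x_j=\frac1{m^2}+\Big(1-\frac1{m^2}\Big)\sin^2\frac{(j-1)\pi}{2(m-1)},\quad
\xi_j=\kappa\sqrt{x_j},\quad
a_j=\prod_{l\ne j}\frac{x_l}{x_l-x_j},\quad 1\le j\le m .
\end{equation}
For $m=1$, take $x_1=a_1=1$ and $\xi_1=\kappa$.

Split the data into a training sample $\T$ of size $n_0\in[n/\log n,n/2]$ and an inference sample $\mathcal I$ of size $N=n-n_0$. The estimator is built in three steps.

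\emph{Step 1.} From the first half of $\T$, compute an initial estimator $\widehat\bb$ and the sample second moment matrix $\widehat\bS$. Following Cai et al.\ (2011), let the $k$th row $\widehat\bw_k$ of $\widehat\bO$ minimize $\|\bm w\|_1$ subject to $\|\widehat\bS\bm w-\mathbf e_k\|_\infty\le\gamma_n$. Here $\mathbf e_k$ is the $k$th coordinate vector.

\emph{Step 2.} From the second half of $\T$, form $J=\lceil\log^2n\rceil$ disjoint blocks of size $\lfloor n_0/(2J)\rfloor$. Put $\lambda=(\log n)^3\sqrt{\ell_n/n}$ and $\bm b_0=\widehat\bb$. For $t=0,\dots,J-1$, compute $\widehat{\bm g}_t=\sum_ja_j\widehat{\bm H}(x_j)$ at $\bm b_t$ on a new block, with order $\lceil\log_2n\rceil$, and set
\[
\bm b_{t+1}=\bm b_t+C_\Sigma^{-1}\operatorname{soft}\{\widehat{\bm g}_t,(2t+1)\lambda\}.
\]
The constant $C_\Sigma$ is given in (A1) below. Write $\bar\bb=\bm b_J$.

\emph{Step 3.} Compute $\widehat{\bm H}$ at $\bar\bb$ on $\mathcal I$, and define
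\begin{equation}\label{est}
\widetilde\beta_k=\bar\beta_k+R_k(0)+\sum_{j=1}^ma_j\big\{\widehat\bw_k^\top\widehat{\bm H}(x_j)-R_k(x_j)\big\}.
\end{equation}
The \emph{plain version} takes $R_k\equiv0$ and any $m\le2\log n$. The \emph{rational version} takes $M=\lceil2\log n/\log\log n\rceil$, $m=9M$ and $R_k=\widetilde P/\widetilde D$. Here $\widetilde P$ and $\widetilde D(x)=1+\sum_{l\ge1}\widetilde D_lx^l$ are real polynomials of degree less than $M$ that solve the linear program
\begin{equation}\label{lp}
\min\ \max_{j\le m}\big|y_j\widetilde D(x_j)-\widetilde P(x_j)\big|\quad\text{subject to }|\widetilde D_l|\le8^{-l}\text{ for all }l,
\end{equation}
with $y_j=\widehat\bw_k^\top\widehat{\bm H}(x_j)$. The rational version serves to reduce the order from $\log n$ to $\log n/\log\log n$ when the initial error is of constant size.

We work under the following assumptions.
\begin{itemize}
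\item[(A1)] For all $\bm v$, $\|\bm v^\top\X\|_{\psi_2}\le v_0\|\bm v\|_2$. The eigenvalues of $\bS$ lie in $[c_\Sigma,C_\Sigma]\subset(0,\infty)$.
\item[(A2)] There are positive constants $A,\kappa,c_0$ with $\P(|\epsilon|>A)\le1/4$ and $|\varphi_\epsilon|\ge c_0$ on $[0,\kappa]$.
\item[(A3)] $\P(\|\widehat\bb-\bb^*\|_2\le r_n)\to1$, where $0<\kappa r_n\le c_*$. The constant $c_*$ is sufficiently small and depends only on the constants in (A1).
\end{itemize}
Put $\bar r_n=(1+C_\Sigma/c_\Sigma)r_n$ and $\rho_n=(2v_0\kappa\bar r_n)^2$. The choice of $c_*$ ensures in particular that $\rho_n\le1/8$.

Assumption (A1) is the design condition of CGLZ. Assumption (A2) only fixes a scale: every distribution meets its first part for some $A$, and the second part then holds with $c_0=1/7$ for any $\kappa\le1/A$. Assumption (A3) does not ask for consistency, since any bounded $r_n$ is admissible for a small enough $\kappa$. If $\|\bb^*\|_2$ is bounded, one may simply take $\widehat\bb=\bm0$. Sparse coefficients of arbitrary size are covered by the next result, a variant of Theorem 2.1 of CGLZ that we include for completeness.

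\begin{proposition}\label{pilot}
Assume (A1) and (A2), and let $K$ be the Gaussian kernel with $h$ fixed. On the first half of $\T$, let $\widehat\bb$ minimize the average of $L_h\{Y_i-Y_j-(\X_i-\X_j)^\top\bm b\}$ over $i\ne j$ plus $\lambda_0\|\bm b\|_1$, where $\lambda_0$ is a large constant times $\sqrt{\ell_n/n_0}$. There are constants $c,C$ such that, if $\|\bb^*\|_0\le s$ and $1\le s\le cn_0/\ell_n$, then
$\P(\|\widehat\bb-\bb^*\|_2\le C\sqrt{s\ell_n/n_0})\to1$.
\end{proposition}

Step 2 makes the residuals nearly uncorrelated with every predictor, even when $\bar\bb$ stays far from $\bb^*$.

\begin{theorem}\label{refine}
Assume (A1)--(A3) and $\ell_n=O(\sqrt n)$. With probability tending to one,
\[
\|\bar\bb-\bb^*\|_2\le\bar r_n,\qquad\|\bS(\bar\bb-\bb^*)\|_\infty\le C(\log n)^5\sqrt{\ell_n/n}.
\]
\end{theorem}

For the Bahadur representation we add the row sparsity condition of CGLZ. They state it for the inverse Hessian, which is a multiple of $\bO$.
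\begin{itemize}
\item[(B1)] For some $q\in(0,1)$, $\max_k\sum_l|\omega_{kl}|^q\le C_\omega$. The parameter $\gamma_n$ is a large constant times $\sqrt{\ell_n/n_0}$.
\end{itemize}
From now on $e_i$, $\varphi$ and $\bL$ are evaluated at $\bm b=\bar\bb$, with $\T$ held fixed. Define
\begin{equation}\label{infl}
\bm\zeta_i=\bO\sum_{j=1}^m\frac{a_j}{\xi_j}\Im\left[\{\X_i-\bL(\xi_j)\}\frac{e^{\ii\xi_je_i}}{\varphi(\xi_j)}\right],\qquad i\in\mathcal I,
\end{equation}
and set $\bm\zeta_i=\bm0$ if $\|\bar\bb-\bb^*\|_2>\bar r_n$. Given $\T$, these vectors are independent and identically distributed with mean zero.

\begin{theorem}\label{bahadur}
Assume (A1)--(A3), (B1) and $\ell_n=O(\sqrt n)$. Put $\Delta_n=(\ell_n/n_0)^{(1-q)/2}$. Then
\[
\Big\|\sqrt N(\widetilde\bb-\bb^*)-\frac1{\sqrt N}\sum_{i\in\mathcal I}\bm\zeta_i\Big\|_\infty
=O_p\big(\Delta_n\sqrt{\ell_n}\log^5n+\mathcal B_n\big),
\]
where $\mathcal B_n=\sqrt n\,r_n(4\rho_n)^m$ for the plain version and $\mathcal B_n=2^{-M}M\sqrt{\ell_n}$ for the rational version.
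\end{theorem}

The remainder in Theorem 2.2 of CGLZ contains $s^2\log^{5/2}(p)/\sqrt n$. Here the coefficients enter only through $\mathcal B_n$. Since $4\rho_n\le1/2$, the plain version with $m=\lceil\log_2n\rceil$ always has $\mathcal B_n=O(n^{-1/2})$.

\section{Simultaneous inference}

We now construct intervals that cover $\beta_k^*$ for all $k$ in a nonempty set $\G\subseteq\{1,\dots,p\}$.

\subsection{High-dimensional Gaussian approximation}

\begin{itemize}
\item[(C1)] The error has a density $f$, and $\int|f(x+t)-f(x)|dx\to0$ as $t\to0$, uniformly in $n$.
\item[(C2)] For some $\iota>0$, $\ell_n^5+\ell_n^{(3-q)/(1-q)}=O(n^{1-\iota})$.
\end{itemize}
Every density that does not depend on $n$ satisfies (C1). For any other error distribution, (C1) can be enforced by adding independent uniform variables on $[-1,1]$ to the responses. Assumption (C2) does not involve $\bb^*$, and it follows from the growth conditions in Theorem 3.1 of CGLZ. Let $\mathcal R$ be the class of closed rectangles in $\mathbb R^p$, and put
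\[
V(m)=1+\E\min(\epsilon^2,m^2).
\]

\begin{theorem}\label{gauss}
Assume (A1)--(A3), (B1), (C1), (C2) and $\mathcal B_n\sqrt{\ell_n}\to0$. Given $\T$, let $\bm Z_n\sim N(\bm0,\mathbf\Gamma)$ with $\mathbf\Gamma=\E(\bm\zeta_i\bm\zeta_i^\top\mid\T)$. Then
\[
\sup_{E\in\mathcal R}\Big|\P\{\sqrt N(\widetilde\bb-\bb^*)\in E\mid\T\}-\P(\bm Z_n\in E\mid\T)\Big|\xrightarrow{\P}0 .
\]
With probability tending to one, $c\le\Gamma_{kk}\le CV(m)$ for all $k$.
\end{theorem}

Thus the variance is bounded as if the errors had been truncated at level $m$. When the initial estimator is accurate, the covariance is a deterministic multiple of $\bS^{-1}$, as in CGLZ.

\begin{corollary}\label{det}
Let $\psi_m(t)=\sum_j(a_j/\xi_j)\Im\{e^{\ii\xi_jt}/\varphi_\epsilon(\xi_j)\}$ and $\sigma_m^2=\E\psi_m^2(\epsilon)$. Suppose that the conditions of Theorem \ref{gauss} hold and that $mr_n\ell_n^2\to0$. Then
\[
\sup_t\Big|\P\big(\sqrt N\|\widetilde\bb-\bb^*\|_\G\le t\big)-\P\big\{\|N(\bm0,\sigma_m^2\bS^{-1})\|_\G\le t\big\}\Big|\to0 .
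\]
\end{corollary}

Under the conditions of CGLZ, the corollary applies with $m=1$ and $n_0=\lceil n/\log n\rceil$, so that $N/n\to1$. For symmetric errors, $\sigma_1^2=\{1-\varphi_\epsilon(2\kappa)\}/\{2\kappa^2\varphi_\epsilon^2(\kappa)\}$. With $\kappa=0.7$, this is $1.04$ for standard normal errors and $3.12$ for standard Cauchy errors. The corresponding factors for CGLZ as $h\to0$ are $\pi/3\approx1.05$ and $\pi^2/3\approx3.29$. We do not claim a smaller constant for every distribution.

\subsection{A multiplier bootstrap procedure}

Let $\widehat{\bm\zeta}_i$ be (\ref{infl}) with $\widehat\bO$, $\widehat\bL$ and $\widehat\varphi$ in place of $\bO$, $\bL$ and $\varphi$. Draw independent standard normal variables $w_i$, independently of the data $\mathcal D$, and set
\[
\bm T_{boot}=N^{-1/2}\sum_{i\in\mathcal I}w_i\widehat{\bm\zeta}_i .
\]
Fix $\alpha\in(0,1)$, and let $Q_{1-\alpha}$ be the $(1-\alpha)$-quantile of $\|\bm T_{boot}\|_\G$ given $\mathcal D$. The simultaneous intervals are
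\begin{equation}\label{sci}
\big[\widetilde\beta_k-N^{-1/2}Q_{1-\alpha},\ \widetilde\beta_k+N^{-1/2}Q_{1-\alpha}\big],\qquad k\in\G .
\end{equation}

\begin{theorem}\label{boot}
Under the conditions of Theorem \ref{gauss},
\[
\sup_{E\in\mathcal R}\big|\P(\bm T_{boot}\in E\mid\mathcal D)-\P(\bm Z_n\in E\mid\T)\big|\xrightarrow{\P}0 .
\]
The simultaneous coverage of (\ref{sci}) tends to $1-\alpha$. With probability tending to one, their length is at most $C\sqrt{V(m)\log(e|\G|)/n}$.
\end{theorem}

The next corollary shows what replaces condition (\ref{old}).

\begin{corollary}\label{regimes}
Assume (A1), (A2), (B1), (C1) and (C2). Let $n_0=\lfloor n/2\rfloor$ and $s=\max(1,\|\bb^*\|_0)$.
\begin{itemize}
\item[(i)] Suppose that $s\ell_n=O(n^{1-\eta})$ for some $\eta>0$. Then Theorems \ref{gauss} and \ref{boot} apply to the plain version with any fixed $m\ge1/\eta$. The length is $O_p\{\sqrt{\log(e|\G|)/n}\}$.
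\item[(ii)] Suppose that $s\ell_n\le cn$ or that $\|\bb^*\|_2=O(1)$, and let $\kappa$ be a small constant. Then both theorems apply to the plain version with $m=\lceil\log_2n\rceil$. They apply to the rational version if $\log p$ is bounded by a power of $\log n$. If $\E\epsilon^2=O(1)$, the length is again $O_p\{\sqrt{\log(e|\G|)/n}\}$.
\end{itemize}
The initial estimator is that of Proposition \ref{pilot} in the sparse cases, and is $\bm0$ in the case of bounded norm.
\end{corollary}

\subsection{Optimal length}

With infinite variance, the bound on the length grows with $m$. We show that no method avoids this growth. For $\nu\in[0,2)$, let $\mathcal P(s,\nu)$ consist of all models that satisfy (A1), the row condition in (B1), and
\[
\|\bb^*\|_0\le s,\qquad\|\bb^*\|_2\le1,\qquad\P(|\epsilon|>x)\le\tfrac14(A/x)^\nu\ \text{ for all }x\ge A .
\]
The constants are fixed, with $v_0\ge3$, $c_\Sigma\le1\le C_\Sigma$ and $C_\omega\ge1$. The case $\nu=0$ places no restriction on the tails. Define
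\[
m_n=\frac{\log n}{\log(n/s+\log n)},\qquad W_n=m_n^{1-\nu/2}\sqrt{\frac{\log(e|\G|)}n}.
\]

\begin{theorem}\label{minimax}
Fix $\nu\in[0,2)$ and $\alpha\in(0,1/2)$. Let $1\le s\le p$, and let $\log p$ be bounded by a power of $\log n$.
\begin{itemize}
\item[(a)] After uniform noise on $[-1,1]$ is added to the responses, the intervals (\ref{sci}) can be tuned, without knowledge of $\nu$, so that the following holds uniformly over $\mathcal P(s,\nu)$. Their simultaneous coverage tends to $1-\alpha$, and their length is at most $CW_n$ with probability tending to one.
\item[(b)] Let $p\ge n^2$. There is $c>0$ such that any intervals $I_k$ with
$\liminf_n\inf_{\mathcal P(s,\nu)}\P(\beta_k^*\in I_k\text{ for all }k\in\G)\ge1-\alpha$ satisfy
\[
\liminf_n\sup_{\mathcal P(s,\nu)}\P\Big(\max_{k\in\G}|I_k|\ge cW_n\Big)\ge\frac{1-2\alpha}2 .
\]
This remains true if $\bS=\mathbf I$ and the error density are known.
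\end{itemize}
\end{theorem}

In this range of $p$, the length $\sqrt{\log(e|\G|)/n}$ is therefore attainable if and only if $s=O(n^{1-\eta})$ for some $\eta>0$. So the range in Corollary \ref{regimes}(i) cannot be enlarged. For $\nu>0$, the lower bound uses a single smooth positive density that does not depend on $n$.

\section{Conclusions and discussions}

We have shown that extrapolating the convoluted rank correction to frequency zero removes the sparsity condition from the Gaussian and bootstrap approximations of CGLZ. The resulting intervals have minimax length at every sparsity level, and they adapt to the tail index of the errors.

The results concern a modified estimator that uses sample splitting. They make no claim about the original estimator outside (\ref{old}). The tuning constants were chosen to shorten the proofs, and we have not studied finite sample performance. The lower bound requires $p\ge n^2$, and the optimal length for dense coefficients with smaller $p$ remains open. Heteroscedastic errors also need a new argument, because the cancellation in $\bL$ uses independence.

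\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Bellec, P. C., Shen, Y. and Zhang, C.-H. (2022). Asymptotic normality of robust M-estimators with convex penalty. \emph{Electron. J. Stat.} 16. arXiv:2107.03826.

Belloni, A., Chernozhukov, V. and Kato, K. (2015). Uniform post-selection inference for least absolute deviation regression and other Z-estimation problems. \emph{Biometrika} 102.

Bonhomme, S., Jochmans, K. and Weidner, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.

Bradic, J., Fan, J. and Zhu, Y. (2022). Testability of high-dimensional linear models with nonsparse structures. \emph{Ann. Statist.} 50.

Cai, L., Guo, X., Lian, H. and Zhu, L. (2024). Statistical inference for high-dimensional convoluted rank regression. arXiv:2405.14652.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. \emph{Ann. Statist.} 45.

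Cai, T. T., Liu, W. and Luo, X. (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. \emph{J. Amer. Statist. Assoc.} 106.

Chambers, R. L. and Heathcote, C. R. (1981). On the estimation of slope and the identification of outliers in linear regression. \emph{Biometrika} 68.

Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2023). High-dimensional data bootstrap. \emph{Annu. Rev. Stat. Appl.} 10. arXiv:2205.09691.

Diakonikolas, I., Kane, D. M. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{FOCS}.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58.

Javanmard, A. and Montanari, A. (2018). Debiasing the Lasso: optimal sample size for Gaussian designs. \emph{Ann. Statist.} 46.

Li, T. and Vuong, Q. (1998). Nonparametric estimation of the measurement error model using multiple indicators. \emph{J. Multivariate Anal.} 65.

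Loh, P.-L. (2021). Scale calibration for high-dimensional robust regression. \emph{Electron. J. Stat.} 15.

Low, G. H., Kliuchnikov, V. and Wiebe, N. (2019). Well-conditioned multiproduct Hamiltonian simulation. arXiv:1907.11679.

Mackey, L., Syrgkanis, V. and Zadik, I. (2018). Orthogonal machine learning: power and limitations. \emph{ICML}.

Tu, J., Wu, S., Zhang, Y. and Zhou, W.-X. (2026). Generalized rank regression. arXiv:2605.23318.

Wang, L., Peng, B., Bradic, J., Li, R. and Wu, Y. (2020). A tuning-free robust and efficient approach to high-dimensional regression. \emph{J. Amer. Statist. Assoc.} 115.

Yan, Y., Wang, X. and Zhang, R. (2023). Confidence intervals and hypothesis testing for high-dimensional quantile regression: convolution smoothing and debiasing. \emph{J. Mach. Learn. Res.} 24.

Zhang, Y., Yang, S., Wu, Y. and Wang, L. (2024). Robust inference for high-dimensional linear models with heavy-tailed errors via partial Gini covariance. arXiv:2411.12578.

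Zhao, T., Kolar, M. and Liu, H. (2014). A general framework for robust testing and confidence regions in high-dimensional quantile regression. arXiv:1412.8724.

Zhou, L., Wang, B. and Zou, H. (2024). Sparse convoluted rank regression in high dimensions. \emph{J. Amer. Statist. Assoc.} 119.

Zhu, Y. and Bradic, J. (2018). Linear hypothesis testing in dense high-dimensional linear models. \emph{J. Amer. Statist. Assoc.} 113.
\par}

\section*{Supplementary Material}

Throughout, $n$ is sufficiently large. Since $\kappa$ is fixed, (A3) gives $r_n\le C$.

\subsection*{S.1\quad Auxiliary lemmas}

\begin{lemma}\label{cheb}
The nodes and weights satisfy $\kappa/m\le\xi_j\le\kappa$, $\sum_ja_j=1$ and $\sum_j|a_j|\le4$.
\begin{itemize}
\item[(i)] If $F$ is analytic on a neighbourhood of the disc $|x|\le R$, with $R\ge2$, then
$|\sum_ja_jF(x_j)-F(0)|\le8R^{-m}\max_{|x|\le R}|F(x)|$.
\item[(ii)] If $m\ge2$ and $F$ is a polynomial of degree $d<m$, then
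$\max_{|x|\le2}|F(x)|\le3\cdot15^d\max_j|F(x_j)|$.
\end{itemize}
\end{lemma}

\begin{proof}
The $a_j$ are the Lagrange weights for evaluation at zero. Hence $\sum_ja_jF(x_j)=F(0)$ for polynomials of degree less than $m$. Let $m\ge2$, let $\mathsf C_l$ be the Chebyshev polynomials, and put $y(x)=(1+m^{-2}-2x)/(1-m^{-2})$. Then $y(x_j)=\cos\{(j-1)\pi/(m-1)\}$. So $\mathsf C_{m-1}\{y(x_j)\}=(-1)^{j-1}$, which is the sign of $a_j$. Therefore
\[
\sum_j|a_j|=\mathsf C_{m-1}\{y(0)\}=\cosh\Big\{(m-1)\log\frac{m+1}{m-1}\Big\}\le\cosh2<4 .
\]
For (i), the Taylor terms of degree less than $m$ contribute no error. By Cauchy's estimate, the others contribute at most $4\sum_{l\ge m}R^{-l}\max|F|$.

For (ii), write $F=\sum_{l\le d}c_l\mathsf C_l(y)$. Discrete cosine orthogonality at the nodes gives $|c_l|\le2\max_j|F(x_j)|$. If $|x|\le2$ then $|y|\le7$, and the three-term recurrence gives $|\mathsf C_l(y)|\le15^l$.
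\end{proof}

\begin{lemma}\label{bias}
Assume (A1), (A2), $\rho_n\le1/8$ and $\|\bb^*-\bm b\|_2\le\bar r_n$. Let $\|\bm v\|_2\le C$ and $F=\bm v^\top\bm H$.
\begin{itemize}
\item[(i)] For $0\le\xi\le\kappa$, we have $|\varphi_T(\xi)|\ge1/2$, $|\varphi(\xi)|\ge c_0/2$ and $\|\bL(\xi)\|_2\le2C_\Sigma\xi\bar r_n$.
\item[(ii)] $|\sum_ja_jF(x_j)-\bm v^\top\bS\bm\delta|\le Cr_n(4\rho_n)^m$.
\item[(iii)] Let $m=9M$, $\varepsilon\ge1/n$ and $\max_j|y_j-F(x_j)|\le\varepsilon$. If $\widetilde R=\widetilde P/\widetilde D$ solves (\ref{lp}), then
\[
\Big|\widetilde R(0)+\sum_ja_j\{F(x_j)-\widetilde R(x_j)\}-\bm v^\top\bS\bm\delta\Big|\le C(2^{-M}\varepsilon+1/n).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $\check\X$ be the difference of two independent copies of $\X$, and put $\check T=\check\X^\top\bm\delta$. With $\xi=\kappa\sqrt x$, we have $F=P/D$, where
\[
D(x)=\E\cos(\xi\check T)=|\varphi_T(\xi)|^2=\sum_{l\ge0}D_lx^l,\qquad
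P(x)=\frac{\E\{\bm v^\top\check\X\sin(\xi\check T)\}}{2\xi}=\sum_{l\ge0}P_lx^l .
\]
Here $D_0=1$ and $P_0=\bm v^\top\bS\bm\delta$. For $l\ge1$, any sub-Gaussian variable $V$ satisfies $\E V^{2l}\le l!\|V\|_{\psi_2}^{2l}$. Also $\|\check T\|_{\psi_2}\le2v_0\bar r_n$. Using H\"older's inequality for $P_l$, we obtain
\begin{equation}\label{coef}
|D_l|\le\frac{l!}{(2l)!}\rho_n^l\le(\rho_n/l)^l,\qquad
|P_l|\le Cr_n\frac{(l+1)!}{(2l+1)!}\rho_n^l\le Cr_n(\rho_n/l)^l .
\end{equation}
On the disc of radius $1/(4\rho_n)\ge2$, it follows that $|D-1|\le1/3$ and $|F|\le Cr_n$. Lemma \ref{cheb}(i) now gives (ii). The bound on $D$ gives the first two claims of (i). The third follows from $\E\X=\bm0$ and $|e^{\ii\xi T}-1|\le\xi|T|$.

For (iii), let $P^\circ,D^\circ$ be the truncations of $P,D$ to degree less than $M$, and put $F^\circ=P^\circ/D^\circ$. Since $M^{-M}\le1/n$, (\ref{coef}) gives $|F-F^\circ|\le C/n$ on $[0,1]$. Also $F^\circ(0)=P_0$. The pair $(P^\circ,D^\circ)$ is feasible for (\ref{lp}), with objective value at most $C\varepsilon$. Every feasible denominator is within $1/3$ of one on $|x|\le2$. Hence $|F^\circ(x_j)-\widetilde R(x_j)|\le C\varepsilon$ for all $j$.

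The function $D^\circ\widetilde D(F^\circ-\widetilde R)$ is a polynomial of degree less than $2M$. By Lemma \ref{cheb}(ii), $|F^\circ-\widetilde R|\le C\,225^M\varepsilon$ on $|x|\le2$. Apply Lemma \ref{cheb}(i) to $F^\circ-\widetilde R$ with radius $2$. The extrapolation error is at most $C(225/512)^M\varepsilon\le C2^{-M}\varepsilon$. Replacing $F^\circ$ by $F$ adds at most $C/n$.
\end{proof}

\begin{lemma}\label{conc}
In the setting of Lemma \ref{bias}, let $\ell_n=O(\sqrt n)$ and $m\le2\log n$. Take a block of size $n'\ge n/\log^4n$, and denote averages over it by $\E_{n'}$. Put $U_{ij}=e^{\ii\xi_je_i}/\varphi(\xi_j)$. Fix at most $3p$ vectors $\bm v$ of bounded Euclidean norm. With probability at least $1-1/n$, for all $j$ and all these $\bm v$,
\begin{gather*}
|\E_{n'}U_{ij}-1|+\big|\bm v^\top\E_{n'}[\{\X_i-\bL(\xi_j)\}U_{ij}]\big|+|\bm v^\top(\widehat\bL-\bL)(\xi_j)|\le C\sqrt{\ell_n/n'},\\
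\big|\bm v^\top(\widehat\bL-\bL)(\xi_j)-\bm v^\top\E_{n'}[\{\X_i-\bL(\xi_j)\}U_{ij}]\big|\le C\ell_n/n' .
\end{gather*}
\end{lemma}

\begin{proof}
By Lemma \ref{bias}(i), the real and imaginary parts of $U_{ij}-1$ and $\bm v^\top\{\X_i-\bL(\xi_j)\}U_{ij}$ are centred and have bounded sub-Gaussian norms. The sub-Gaussian tail bound and a union bound control their averages. The other claims follow from the identity
$(\widehat\bL-\bL)(\xi_j)=\E_{n'}[\{\X_i-\bL(\xi_j)\}U_{ij}]/\E_{n'}U_{ij}$ and from $\ell_n/n'\to0$.
\end{proof}

\subsection*{S.2\quad Proofs for Section 2}

\begin{proof}[Proof of Proposition \ref{pilot}]
Let $\mathcal L$ be the empirical loss, computed from $n_1\asymp n_0$ observations. Its gradient at $\bb^*$ is $-2n_1^{-1}\sum_i\vartheta_i\X_i$, where the $\vartheta_i\in[-1,1]$ depend only on the errors. Conditioning on the errors shows that $\|\nabla\mathcal L(\bb^*)\|_\infty\le\lambda_0/2$ with probability tending to one. Write $\widehat\bb-\bb^*=t\bm u$ with $\|\bm u\|_2=1$, and suppose $t>0$. On this event, convexity and the optimality of $\widehat\bb$ give $\|\bm u\|_1\le4\sqrt s$ and
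\begin{equation}\label{kkt}
\langle\nabla\mathcal L(\widehat\bb)-\nabla\mathcal L(\bb^*),\bm u\rangle\le\tfrac32\lambda_0\|\bm u\|_1\le6\lambda_0\sqrt s .
\end{equation}
Recall that $L_h''=2K_h$. For $|z|\le2A$ and any $B>0$,
\[
\{L_h'(z)-L_h'(z-ty)\}y\ge2K_h(2A+B)\min(t,1)\min(y^2,B^2).
\]
The left side is nonnegative for every $z$. Thus the left side of (\ref{kkt}) is at least $2K_h(2A+B)\min(t,1)\,\mathcal U(\bm u)$, where $\mathcal U(\bm u)$ is the U-statistic with kernel
\[
\mathbf 1\{|\epsilon_i-\epsilon_j|\le2A\}\min\big[\{(\X_i-\X_j)^\top\bm u\}^2,B^2\big].
\]
For a large constant $B$, (A1) and (A2) give $\E\,\mathcal U(\bm u)\ge9c_\Sigma/16$ for all unit vectors $\bm u$. Write $\mathcal U$ as an average of means over disjoint pairs. Symmetrization and contraction then bound the expected supremum of $|\mathcal U-\E\,\mathcal U|$ over $\|\bm u\|_1\le4\sqrt s$ by $CB\sqrt{s\ell_n/n_0}$. If $c$ is small, the bounded differences inequality shows that $\mathcal U\ge c_\Sigma/4$ on all such unit vectors with probability tending to one. Hence $\min(t,1)\le C\lambda_0\sqrt s$, and the right side is less than one for small $c$.
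\end{proof}

\begin{proof}[Proof of Theorem \ref{refine}]
Put $\bm g_t=\bS(\bb^*-\bm b_t)$ and $\widetilde{\bm g}_t=\operatorname{soft}\{\widehat{\bm g}_t,(2t+1)\lambda\}$. Let $d_t=\|\operatorname{soft}(\bm g_t,2t\lambda)\|_2$, which is the Euclidean distance from $\bm g_t$ to the cube $[-2t\lambda,2t\lambda]^p$. On the event in (A3), $d_0\le C_\Sigma r_n$.

Suppose that $\|\bm b_t-\bb^*\|_2\le\bar r_n$. The next block is independent of $\bm b_t$ and has size at least $cn/\log^3n$. By Lemmas \ref{bias}(ii) and \ref{conc}, with conditional probability at least $1-1/n$,
\[
\|\widehat{\bm g}_t-\bm g_t\|_\infty\le C(\log n)^{5/2}\sqrt{\ell_n/n}+C/n\le\lambda .
\]
In that case $\|\widetilde{\bm g}_t\|_2\le d_t$ and $\|\bm g_t-\widetilde{\bm g}_t\|_\infty\le(2t+2)\lambda$. The decomposition
\[
\bm g_{t+1}=(\bm g_t-\widetilde{\bm g}_t)+(\mathbf I-\bS/C_\Sigma)\widetilde{\bm g}_t
\]
then gives $d_{t+1}\le(1-c_\Sigma/C_\Sigma)d_t$. If this has held at all steps so far, then
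\[
\|\bm b_{t+1}-\bb^*\|_2\le r_n+C_\Sigma^{-1}\sum_{l\le t}d_l\le r_n+d_0/c_\Sigma\le\bar r_n .
\]
So the induction continues through all $J$ steps, except on an event of probability at most $J/n+o(1)$. Finally, $\|\bm g_J\|_\infty\le2J\lambda+d_J$ and $d_J\le1/n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{bahadur}]
We first recall the argument of Cai et al.\ (2011) for $\widehat\bO$. By (B1), $\|\bw_k\|_1\le C$. Bernstein's inequality gives $\|\widehat\bS-\bS\|_{\max}\le C\sqrt{\ell_n/n_0}$ with probability tending to one. On this event every $\bw_k$ is feasible, so $\|\widehat\bw_k\|_1\le\|\bw_k\|_1$. The difference $\bm d=\widehat\bw_k-\bw_k$ then satisfies $\|\bS\bm d\|_\infty\le C\gamma_n$, and hence $\|\bm d\|_\infty\le C\gamma_n$. With $S=\{l:|\omega_{kl}|>\gamma_n\}$, we have $|S|\le C\gamma_n^{-q}$ and
\begin{equation}\label{clime}
\|\widehat\bw_k-\bw_k\|_1\le2\|\bm d_S\|_1+2\|(\bw_k)_{S^c}\|_1\le C\gamma_n^{1-q}\le C\Delta_n .
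\end{equation}

Let $\mathcal A$ be the event that (\ref{clime}) holds for all $k$ and that the bounds of Theorem \ref{refine} hold. It depends only on $\T$, and $\P(\mathcal A)\to1$. Condition on $\T$ in $\mathcal A$. Apply Lemma \ref{conc} to the block $\mathcal I$ and the vectors $\mathbf e_k$, $\bw_k$ and $\widehat\bw_k$, $k\le p$. In particular,
\[
\max_{j,k}|\widehat\bw_k^\top(\widehat{\bm H}-\bm H)(x_j)|\le Cm\sqrt{\ell_n/N}.
\]
Use Lemma \ref{bias} with $\bm v=\widehat\bw_k$, taking part (ii) for the plain version and part (iii) for the rational version. In both cases, uniformly in $k$,
\[
\widetilde\beta_k-\bar\beta_k=\widehat\bw_k^\top\bS\bm\delta+\sum_ja_j\widehat\bw_k^\top(\widehat{\bm H}-\bm H)(x_j)+O(\mathcal B_n/\sqrt n+1/n).
\]
Since $\bw_k^\top\bS\bm\delta=\beta_k^*-\bar\beta_k$, the first term differs from $\beta_k^*-\bar\beta_k$ by at most
\[
C\Delta_n\|\bS\bm\delta\|_\infty\le C\Delta_n(\log n)^5\sqrt{\ell_n/n}.
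\]
By Lemma \ref{conc} and (\ref{clime}), the second term differs from $N^{-1}\sum_i\zeta_{ik}$ by at most $Cm(\Delta_n\sqrt{\ell_n/N}+\ell_n/N)$. The result follows because $\Delta_n\ge\sqrt{\ell_n/n}$ and $m\le2\log n$. On $\mathcal A$, the bound holds with conditional probability at least $1-1/n$.
\end{proof}

\subsection*{S.3\quad Proofs for Sections 3.1 and 3.2}

We use three results from Chernozhukov et al.\ (2023), namely Theorem 3.1 and Propositions 3.1 and 3.2 of the arXiv version. Let $\bm Z\sim N(\bm0,\mathbf\Gamma)$ with $\min_k\Gamma_{kk}\ge c$.
\begin{itemize}
\item[(F1)] Let $\bm\zeta_1,\dots,\bm\zeta_N$ be i.i.d.\ and centred with covariance $\mathbf\Gamma$. If $\E e^{|\zeta_{ik}|/B}\le2$ and $\E\zeta_{ik}^4\le CB^2$ for all $k$ and some $B\ge1$, then the laws of $N^{-1/2}\sum_i\bm\zeta_i$ and $\bm Z$ differ on $\mathcal R$ by at most $C\{B^2\log^5(pN)/N\}^{1/4}$.
\item[(F2)] Moving every face of a rectangle by at most $t$ changes its probability under $\bm Z$ by at most $Ct\sqrt{\log(2p)}$. This is Nazarov's inequality applied to shifts of $(\bm Z,-\bm Z)$.
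\item[(F3)] The laws $N(\bm0,\mathbf\Gamma)$ and $N(\bm0,\mathbf\Gamma')$ differ on $\mathcal R$ by at most $C\|\mathbf\Gamma-\mathbf\Gamma'\|_{\max}^{1/2}\log(2p)$.
\end{itemize}
We condition on $\T$ in $\mathcal A$ throughout. Assumption (C2) implies $\Delta_n\ell_n\log^5n\to0$ and $m^4\ell_n^5/n\to0$.

\begin{proof}[Proof of Theorem \ref{gauss} and Corollary \ref{det}]
Fix $k$, drop the index $i$, and put $S=\bw_k^\top\X$ and $\Lambda_k=\bw_k^\top\bL$.

\emph{Upper bound on the variance.} By Lemma \ref{bias}(i), $|e^{\ii\xi T}/\varphi_T(\xi)-1|\le C\xi(|T|+r_n)$ and $|\Lambda_k(\xi)|\le C\xi r_n$. Since $\sum_j|a_j|\le4$,
\begin{equation}\label{close}
\E\{\zeta_k-S\psi_m(\epsilon)\}^2\le C\,\E\{|S|(|T|+r_n)+r_n\}^2\le Cr_n^2 .
\end{equation}
Next, $|\Im\{e^{\ii\xi t}/\varphi_\epsilon(\xi)\}|\le c_0^{-1}(|e^{\ii\xi t}-1|+\E|e^{\ii\xi\epsilon}-1|)$. Also $|e^{\ii\xi_jt}-1|/\xi_j\le\min(|t|,2m/\kappa)$. Hence $\sigma_m^2\le C\,\E\min(\epsilon^2,m^2)$, and (\ref{close}) gives $\Gamma_{kk}\le CV(m)$.

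\emph{Lower bound on the variance.} Write $\zeta_k=F(\epsilon)$, where the random function
\[
F(t)=\sum_j\frac{a_j}{\xi_j}\Im\Big[\{S-\Lambda_k(\xi_j)\}\frac{e^{\ii\xi_j(T+t)}}{\varphi(\xi_j)}\Big]
\]
is independent of $\epsilon$. We have $|F'|+|F''|\le C(1+|S|)$, with $C$ free of $m$. Moreover,
\[
\E\{SF'(\epsilon)\}=\sum_ja_j\Re\Big\{\frac{\E(S^2e^{\ii\xi_jT})}{\varphi_T(\xi_j)}-\Lambda_k^2(\xi_j)\Big\}.
\]
Each term in braces is within $C\kappa r_n$ of $\E S^2=\omega_{kk}\ge1/C_\Sigma$, where $C$ depends only on (A1). For small $c_*$, therefore, $\E\{SF'(\epsilon)\}\ge1/(2C_\Sigma)$.

Let $B_t=\{F(\epsilon+t)-F(\epsilon)\}/t$. For $0<t\le t_0$, with $t_0$ a small constant, $\E(SB_t)\ge1/(4C_\Sigma)$. So $\E B_t^2\ge c$, while $\E B_t^4\le C$. The Paley--Zygmund inequality gives $\P(|B_t|\ge c_1)\ge c_1$, with $c_1>0$ free of $t$. By (C1), choose a constant $t\le t_0$ for which the laws of $\epsilon+t$ and $\epsilon$ are within $c_1/2$ in total variation. Then
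\[
c_1\le\P\{|F(\epsilon)|\ge c_1t/2\}+\P\{|F(\epsilon+t)|\ge c_1t/2\}\le2\P(|\zeta_k|\ge c_1t/2)+c_1/2 .
\]
It follows that $\Gamma_{kk}\ge c_1^3t^2/16$.

\emph{Approximation.} Since $|\zeta_k|\le Cm(1+|S|)$, (F1) applies with $B=Cm^2$, and its bound tends to zero. The remainder in Theorem \ref{bahadur} is $o(\ell_n^{-1/2})$ with conditional probability at least $1-1/n$. Now (F2) proves Theorem \ref{gauss}. By (\ref{close}) and $\sigma_m\le Cm$, we have $\|\mathbf\Gamma-\sigma_m^2\bO\|_{\max}\le Cmr_n$. The corollary follows from (F3) after averaging over $\T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{boot}]
On the event of Lemma \ref{conc}, (\ref{clime}) gives
\[
|\widehat\zeta_{ik}-\zeta_{ik}|\le Cm\big\{|(\widehat\bw_k-\bw_k)^\top\X_i|+\Delta_n(1+|\bw_k^\top\X_i|)\big\}.
\]
Bernstein's inequality and a union bound now show that, with conditional probability tending to one,
\begin{equation}\label{bt}
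\max_k\frac1N\sum_i(\widehat\zeta_{ik}-\zeta_{ik})^2\le Cm^2\Delta_n^2,\qquad
\Big\|\frac1N\sum_i\bm\zeta_i\bm\zeta_i^\top-\mathbf\Gamma\Big\|_{\max}\le Cm^2\sqrt{\ell_n/n}.
\end{equation}
Let $\bm T^\circ=N^{-1/2}\sum_iw_i\bm\zeta_i$. By the second bound and (F3), its law given $\mathcal D$ is within $o(1)$ of $N(\bm0,\mathbf\Gamma)$ on $\mathcal R$. By the first bound,
\[
\E(\|\bm T_{boot}-\bm T^\circ\|_\infty\mid\mathcal D)\le Cm\Delta_n\sqrt{\ell_n}=o(\ell_n^{-1/2}).
\]
The bootstrap approximation follows from (F2).

The law of $\|\bm Z_n\|_\G$ given $\T$ is continuous. For each small $\varepsilon>0$, $Q_{1-\alpha}$ therefore lies between its quantiles of levels $1-\alpha\pm\varepsilon$ with probability tending to one. These quantiles depend only on $\T$, so Theorem \ref{gauss} gives the coverage. By (\ref{bt}), each coordinate of $\bm T_{boot}$ has conditional variance at most $CV(m)$. A Gaussian union bound gives $Q_{1-\alpha}^2\le CV(m)\log(2|\G|/\alpha)$.
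\end{proof}

\begin{proof}[Proof of Corollary \ref{regimes}]
In (i), Proposition \ref{pilot} gives $\rho_n=O(n^{-\eta})$, so $\mathcal B_n=O(n^{-1/2})$. Also $V(m)\le1+m^2$. In (ii), $r_n$ is bounded, so (A3) holds for small $\kappa$. The plain version then has $\mathcal B_n=O(n^{-1/2})$. For the rational version, $2^{-M}$ is smaller than every negative power of $\log n$. Finally, $V(m)\le1+\E\epsilon^2$.
\end{proof}

\subsection*{S.4\quad Proof of Theorem \ref{minimax}}

\begin{proof}[Proof of part (a)]
With the added noise, (C1) holds uniformly. Assumption (A2) holds with $A+1$ in place of $A$ and $\kappa=\min\{1/(A+1),c_*\}$. Integrating the tail bound gives $V(m)\le Cm^{2-\nu}$. Take $n_0=\lfloor n/2\rfloor$.

If $n/s\ge\ell_n^2$, use the initial estimator of Proposition \ref{pilot}. Then $4\rho_n\le Cs\ell_n/n\le(s/n)^{1/3}$. The plain version with $m=\lceil3\log n/\log(n/s)\rceil\le Cm_n$ has $\mathcal B_n=O(n^{-1/2})$.

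If $n/s<\ell_n^2$, then $m_n\asymp\log n/\log\log n$. Use $\widehat\bb=\bm0$, $r_n=1$ and the rational version, for which $m\le Cm_n$. In both cases Theorem \ref{boot} applies along every sequence of models in $\mathcal P(s,\nu)$.
\end{proof}

\begin{proof}[Proof of part (b)]
The notation is local to this proof, and $\mathcal Fg(\xi)=\int e^{\ii\xi x}g(x)dx$. We may assume that $A$ is large, because multiplying $\bb^*$ and $\epsilon$ by a small constant changes only $c$. Let $m$ be the largest odd integer not exceeding $\max(1,c_2m_n)$, where $c_2\le1/2$ is a small constant. Then $m\asymp m_n$.

Suppose first that $m\ge3$. Then $m_n\ge4$, so $s\ge n^{3/4}$. Put
\[
s_0=\min(s,n)-1,\qquad r^2=\frac{s_0}{n\log n},\qquad\theta^2=c_3\,m^{2-\nu}\frac{\log(e|\G|)}n ,
\]
where $c_3$ is chosen below. Note that $n^{-1/4}\le r=o(1)$ and $\theta=n^{-1/2+o(1)}$.

\emph{Step 1: the error density.} Let $\Phi$ be the density proportional to $\{\sin(x/16)/x\}^4$. It has finite moments of all orders below three, and $\mathcal F\Phi$ vanishes outside $[-1/4,1/4]$. Let $g_a$ be the Cauchy density with scale $a$. Take $f=\Phi*g$, where
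\[
g(x)\propto(1+x^2)^{-(1+\nu)/2}\ \text{ if }\nu>0,\qquad g=0.9g_1+0.1g_m\ \text{ if }\nu=0 .
\]
Let $G$ be standard normal, and put $p_0(y)=\E f(y-rG)$. The bound $|g'|+|g''|\le Cg$ passes to $f$ and $p_0$. The ratio $g(x-t)/g(x)$ and its reciprocal are at most $C(1+|t|)^{\max(2,1+\nu)}$. Hence $f\asymp p_0\asymp g$ uniformly. In particular, $f$ satisfies the tail condition of $\mathcal P(s,\nu)$ for large $A$.

\emph{Step 2: a perturbation that nearly cancels a shift.} We construct an odd function $\eta$ such that, with $D(y)=\E\{\eta(G)f(y-rG)\}-p_0'(y)$,
\begin{equation}\label{pert}
\E\{G\eta(G)\}=0,\qquad\|\eta\|_\infty\le n^{1/8},\qquad\int D^2/p_0\le Cm^{\nu-2}.
\end{equation}
Since $m$ is odd, $\sin(m\arcsin y)=\pm\mathsf C_m(y)$. Therefore
\[
S(y)=y\left\{\frac{\sin(m\arcsin y)}{my}\right\}^3
\]
is an odd polynomial of degree less than $3m$ with $S'(0)=1$. Its coefficients have absolute sum at most $27^m$. Put $\tau=r/m$ and $y(\xi)=\sinh(\tau\xi)/\tau$. Expanding in powers of $e^{\tau\xi}$ gives
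\[
F(\xi):=S\{y(\xi)\}-y(\xi)=\sum_{l=1}^{3m}b_l\sinh(l\tau\xi),\qquad\sum_l|b_l|\le(C/\tau)^{3m}.
\]
Define $\eta(x)=\sum_lb_le^{l^2/(2m^2)}\sin(lx/m)$. The identity $\E\{\sin(tG)e^{\ii uG}\}=\ii e^{-(t^2+u^2)/2}\sinh(tu)$ yields
\begin{equation}\label{ft}
\E\{\eta(G)e^{\ii r\xi G}\}=\ii F(\xi)e^{-r^2\xi^2/2}.
\end{equation}
As $F'(0)=0$, the first claim in (\ref{pert}) follows. The second holds for small $c_2$, because
\[
\log\|\eta\|_\infty\le3m\log(Cm/r)\le Cc_2m_n\log(n/s+\log n)=Cc_2\log n .
\]

For the third claim, fix a smooth even function $\chi$ that equals one on $[-1/4,1/4]$ and vanishes outside $[-1/2,1/2]$. By (\ref{ft}), $\mathcal FD=\ii\{\xi+F(\xi)\}\mathcal Fp_0$. Since $\mathcal Fp_0$ vanishes outside $[-1/4,1/4]$, we have $D=w*p_0$, where
\[
\mathcal Fw(\xi)=\ii\chi(\xi)\big[S\{y(\xi)\}+\xi-y(\xi)\big].
\]
For complex $y$ within $1/(10m)$ of $[-0.6,0.6]$, the imaginary part of $m\arcsin y$ is bounded. Hence $|\sin(m\arcsin y)|\le C\min(1,m|y|)$ there, and Cauchy's estimate gives
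\[
|S^{(l)}(y)|\le Cm^{l-1}(1+m|y|)^{-2},\qquad l=0,1,2,\quad y\in[-0.6,0.6].
\]
For $|\xi|\le1/2$, we have $|\xi|\le|y(\xi)|\le0.6$. On the same interval, $\xi-y(\xi)$ and its first two derivatives are $O(m^{-2})$. Thus $\|\mathcal Fw\|_1\le Cm^{-2}$ and $\|(\mathcal Fw)''\|_1\le C$, which imply
\[
|w(x)|\le C/(m^2+x^2).
\]
If $\nu=0$, then $|D|\le Cm^{-1}g_m*g\le Cm^{-1}g_m$ and $p_0\ge cg_m$. So $\int D^2/p_0\le Cm^{-2}$. If $\nu>0$, then $|D|\le Cm^{-2}$ everywhere. Splitting the convolution at $|x|/2$ also gives $|D(x)|\le C(x^{-2}+m^{-1}|x|^{-1-\nu})$ for $|x|>m$. Therefore
\[
\int\frac{D^2}{p_0}\le Cm^{-4}m^{2+\nu}+C\int_m^\infty(x^{\nu-3}+m^{-2}x^{-1-\nu})dx\le Cm^{\nu-2}.
\]

\emph{Step 3: the models.} Choose $\mathcal K\subseteq\G$ of size $K=\lceil|\G|/2\rceil$. Write $\X=(\bm Z,\bm W)$, where $\bm Z$ is indexed by $\mathcal K$ and $\bm W$ has dimension $d=p-K\ge n^2/3$. Let $\bm u\in\mathbb R^d$ have $s_0$ entries equal to $s_0^{-1/2}$ and all others zero, and put $G=\bm u^\top\bm W$.

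Under $P_{0,\bm u}$, $\bm Z$ is uniform on $\{-1,1\}^K$, $\bm W\sim N(\bm0,\mathbf I)$ is independent of $\bm Z$, and $Y=rG+\epsilon$. Under $P_{k,\bm u}$, for $k\in\mathcal K$, the law of $\X$ is reweighted by $1+\theta Z_k\eta(G)$, and $Y=\theta Z_k+rG+\epsilon$. In all these models $\epsilon$ has density $f$ and is independent of $\X$.

The reweighting is positive because $\theta\|\eta\|_\infty\le r$. It preserves the marginal laws of $\bm Z$ and $\bm W$, since $\E\eta(G)=0$ and $\E Z_k=0$. Under $P_{k,\bm u}$ we also have $\E(Z_k\bm W)=\theta\bm u\,\E\{G\eta(G)\}=\bm0$. Thus $\bS=\mathbf I$. Each of the two blocks has sub-Gaussian norm at most $\sqrt{8/3}$, so (A1) holds with $v_0=3$. Finally, $\|\bb^*\|_0\le s$ and $\|\bb^*\|_2\le1$. All the models therefore belong to $\mathcal P(s,\nu)$.

\emph{Step 4: the direction $\bm u$ cannot be detected.} For $k\in\{0\}\cup\mathcal K$, let $\bar P_k$ be the average of $P_{k,\bm u}^{\otimes n}$ over a uniformly chosen support of $\bm u$. The law of $(\bm Z,Y)$ under $P_{k,\bm u}$ does not depend on $\bm u$. Let $Q_k$ be its product with an independent $\bm W\sim N(\bm0,\mathbf I)$. For $k\in\mathcal K$, the density of $Y$ given $\bm Z$ depends only on $z=Z_k\in\{-1,1\}$ and equals
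\[
p_z(y)=\E\big[\{1+\theta z\eta(G)\}f(y-\theta z-rG)\big],\qquad G\sim N(0,1).
\]
The likelihood ratio of $P_{k,\bm u}$ to $Q_k$ is
\[
L(z,y,G)=\{1+\theta z\eta(G)\}f(y-\theta z-rG)/p_z(y).
\]
For $k=0$, the same formulas hold with $\theta=0$.

Since $|f'|\le Cf$ and $\theta\|\eta\|_\infty\le r$, we have $|\log L|\le Cr(1+|G|)$. For fixed $(z,y)$, the function $L(z,y,G)$ therefore has mean one and variance at most $Cr^2$. Its Hermite expansion shows that, for two directions $\bm u,\bm u'$,
\[
\E_{Q_k}\{L(Z_k,Y,\bm u^\top\bm W)L(Z_k,Y,\bm u'^\top\bm W)\}\le1+Cr^2\bm u^\top\bm u' .
\]
Let $H=s_0\bm u^\top\bm u'$ be the overlap of two independent supports. It is hypergeometric, so its moment generating function is at most that of the binomial law with parameters $s_0$ and $s_0/d$ (Hoeffding, 1963, Theorem 4). Hence, uniformly in $k$,
\begin{equation}\label{hide}
1+\chi^2(\bar P_k,Q_k^{\otimes n})\le\E e^{CH/\log n}\le\exp\big\{(s_0^2/d)(e^{C/\log n}-1)\big\}\to1 .
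\end{equation}

\emph{Step 5: the shift $\theta$ cannot be detected.} Taylor's theorem and $|f'|+|f''|\le Cf$ give
\[
|p_z-p_0-\theta zD|\le C\theta^2(1+\|\eta\|_\infty)p_0\le n^{-3/4}p_0,\qquad z=\pm1 .
\]
Let $L_k=dQ_k/dQ_0=p_{Z_k}(Y)/p_0(Y)$. By (\ref{pert}) and the independence of the $Z_k$ under $Q_0$,
\[
\E_{Q_0}L_k^2\le1+C\theta^2m^{\nu-2}+2n^{-3/2},\qquad\E_{Q_0}L_kL_l\le1+n^{-3/2}\quad(k\ne l).
\]
Given $\varepsilon\in(0,1)$, choose $c_3$ so that $Cn\theta^2m^{\nu-2}\le\varepsilon\log(eK)$. Then
\[
\chi^2\Big(\frac1K\sum_{k\in\mathcal K}Q_k^{\otimes n},Q_0^{\otimes n}\Big)\le\frac{(eK)^\varepsilon-1}K+o(1)\le e\varepsilon+o(1).
\]
Together with (\ref{hide}), this shows that for small $\varepsilon$ the total variation distance between $\bar P_0$ and $K^{-1}\sum_{k\in\mathcal K}\bar P_k$ is at most $(1-2\alpha)/2+o(1)$.

If $m=1$, take the same $f$ and $\theta$, but set $r=0$ and $\eta=0$. No direction $\bm u$ is then needed, and $\bar P_k=Q_k^{\otimes n}$. Since $D=-f'$ satisfies $\int D^2/f\le C$, Step 5 gives the same bound on the total variation distance.

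\emph{Step 6: the length.} Consider the event that $\theta\in I_k$ for some $k\in\mathcal K$. By coverage, it has probability at least $1-\alpha-o(1)$ under every $\bar P_k$ with $k\in\mathcal K$. Its probability under $\bar P_0$ is therefore at least $1/2-o(1)$. Under $\bar P_0$, all the intervals $I_k$, $k\in\mathcal K$, contain zero with probability at least $1-\alpha-o(1)$. Thus, with $\bar P_0$-probability at least $(1-2\alpha)/2-o(1)$, some interval contains both $0$ and $\theta$. Since $\theta\ge cW_n$ and $\bar P_0$ is a mixture of models in $\mathcal P(s,\nu)$, part (b) follows.
\end{proof}

\end{document}
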